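# The Approximation Threshold of Chamfer-Linkage Hierarchical Agglomerative Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Chamfer-linkage is a recent linkage function for Hierarchical Agglomerative Clustering (HAC) that outperforms the classical linkages in experiments but takes quadratic time. Classical linkages are scaled up by allowing each merge to cost $c$ times the minimum, for a constant $c$. We show that this fails for Chamfer-linkage for every constant $c$, and even for $c=\gamma\log n$ with a small constant $\gamma$. At that factor the problem needs nearly quadratic time in dimension $O(\log n)$ under the Orthogonal Vectors Hypothesis. In $\mathbb R^3$ it is P-hard, and every valid dendrogram may have nearly linear height.

We also give scalable algorithms for inputs of polynomial spread. In fixed dimension, an $O(\log n)$-approximate dendrogram of polylogarithmic height can be computed with near-linear work and polylogarithmic depth. The threshold for parallelism and for balance is therefore $\Theta(\log n)$ in every fixed dimension $d\ge3$. In arbitrary dimension we obtain an $O(\log^2 n)$-approximation with $\tilde O(dn^{1+\delta})$ work and polylogarithmic depth, for any fixed $\delta>0$.

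## 1 Introduction

Hierarchical Agglomerative Clustering (HAC) builds a tree of clusters, called a dendrogram, by starting from single points and repeatedly joining the pair of clusters that a linkage function rates as closest. Gowda et al. [1] recently proposed *Chamfer-linkage*,
$$\mathtt{Ch}(A,B)=\sum_{a\in A}\min_{b\in B}\|a-b\|,$$
which is small when every point of $A$ has a representative in $B$. In their experiments it is more accurate and more consistent than the classical linkages, and its dendrograms are shallow.

Their exact algorithm takes $O(n^2)$ time and space, and they ask for scalable and parallel approximation algorithms. The standard relaxation is *$c$-approximate HAC*, in which each merge may cost $c$ times as much as the cheapest available one. A constant $c$ gives subquadratic algorithms in high dimension for average, Ward's and centroid linkage [2, 3]. In fixed dimension, $c=1+\varepsilon$ gives near-linear work, polylogarithmic depth and polylogarithmic height for centroid and Ward's linkage [4]. A single Chamfer distance can also be estimated in near-linear time [5]. This suggests the following question:

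> ***How much approximation does Chamfer-linkage need in order to scale?***

The answer is a logarithmic factor in fixed dimension, and a factor between $\log n$ and $\log^2 n$ in general.

**Lower Bounds.** It is a folklore observation that Chamfer distance encodes set containment. This alone says nothing about HAC, because the input consists of points and an approximate algorithm has great freedom in choosing which sets to form. Our main construction removes that freedom. We arrange points into *tentacles* that every $c$-approximate run must assemble, which lets us prescribe long, thin clusters at a cost of a factor $2^{O(c)}$ in input size. A cluster may then be represented in the union of two others while being represented in neither. This behaves like an AND gate, so the property that motivates Chamfer-linkage also makes it sequential.

**Algorithms.** Our algorithms never evaluate a Chamfer distance. They plan the hierarchy so that every cluster contains enough points that are far from all other clusters. This certifies that no cheap merge has been overlooked, and the certificate survives later merges. In high dimension it requires a low-diameter partition in which *every* part is well padded, whereas random partitions give padding only on average.

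In summary, our contributions are the following, where the spread is polynomial and $\eta,\delta>0$ are arbitrary constants.

- For some $\gamma>0$, a $(\gamma\log n)$-approximation in dimension $O(\log n)$ cannot be computed in $O(n^{2-\eta})$ time under the Orthogonal Vectors Hypothesis (Theorem 2).
- For some $\gamma>0$, a $(\gamma\log n)$-approximation in $\mathbb R^3$ is P-hard to compute and may require height $n^{1-\eta}$ (Theorem 3).
- In fixed dimension, a deterministic algorithm gives a matching $O(\log n)$-approximation with $\tilde O(n)$ work, and polylogarithmic depth and height (Theorem 4).
- In any dimension, a randomized algorithm of polylogarithmic depth gives an $O(\log^2 n)$-approximation with $\tilde O(dn^{1+\delta})$ work, or an $O(\log^3 n)$-approximation with $\tilde O(dn)$ work (Theorem 5).

## 2 Preliminaries

**Approximate HAC.** The input is a set $P$ of $n$ distinct points in Euclidean space $\mathbb R^d$. A *run* starts with the singletons as its active clusters. Each step merges an active *source* $A$ with another active *target* $B$, at cost $\mathtt{Ch}(A,B)$.

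**Definition 1.** A run is *$c$-approximate* if every merge costs at most $c$ times the current minimum of $\mathtt{Ch}$ over ordered pairs of distinct active clusters. A dendrogram is $c$-approximate if some such run produces it.

Our algorithms output the whole run. Our lower bounds apply even if only the dendrogram is output.

For the algorithms we assume that all distances lie in $[1,\Phi]$, where $\Phi$ is a given bound on the *spread*. We use the work–depth model, and $\tilde O$ hides factors polylogarithmic in $n$, $d$ and $\Phi$. Logarithms are in base two.

**Properties of Chamfer-linkage.** The *isolation* of a set $X\subsetneq P$ is $I(X)=\sum_{x\in X}\operatorname{dist}(x,P\setminus X)$.

**Observation 1.** *If $X\subseteq A$ and $B$ is disjoint from $A$, then $\mathtt{Ch}(A,B)\ge I(X)$.*

In the lower bounds we give points positive integer weights, and multiply the term of $a$ in $\mathtt{Ch}(A,B)$ by the weight of $a$. Weights can be removed as follows.

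**Observation 2.** *Take a weighted instance with total weight $n$ and distances at least $\lambda$. Replace each point of weight $w$ by a group of $w$ distinct points within distance $\lambda/(12cn)$ of it. Every $c$-approximate run on the new instance first assembles the groups, and then continues as a $2c$-approximate run of the weighted instance.*

Indeed, while a group is split, some merge costs at most $\lambda/(6c)$, and any merge across groups costs at least $5\lambda/6$. Afterwards all linkage values are preserved up to a factor $1\pm1/6$.

## 3 Forcing the Shapes of Clusters

We now show how to make every approximate run build prescribed star-shaped clusters.

**Drawings and Stars.** Take a bipartite graph whose two sides are called *hubs* and *stations*, with hub degrees between $1$ and $t$. Fix a constant $0<\theta\le1/2$. A straight-line drawing of the graph in $\mathbb R^d$ is *$\theta$-regular* if:

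- **(R1)** Edge lengths lie in $[\theta,1]$, and every vertex is at distance at least $\theta$ from every edge not incident to it.
- **(R2)** Every point $z$ of an edge $pq$ is at distance at least $\theta\min(\|z-p\|,\|z-q\|)$ from every other edge.

A *star* is a hub together with its edges. Some hubs and some edges are marked *heavy*, with at least one mark in each star. A set $X$ of stars *covers* a disjoint set $Y$ of stars if $Y$ has no heavy hub, and every heavy edge of $Y$ shares its station with an edge of $X$.

Given an integer $c\ge1$, put
$$\Gamma=\lceil30ct/\theta\rceil,\qquad K=\lceil5\log\Gamma\rceil,\qquad \varepsilon=2^{-K}\le\Gamma^{-5}.$$

**Tentacles.** A row of closely spaced points with geometrically increasing weights is always absorbed toward its heavy end. A single long row would need too much weight. We therefore work recursively: each point of the row extends a much lighter row toward its predecessor, which allows wider spacing.

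A level-$0$ tentacle is empty. For $k\ge1$, define the level-$k$ tentacle on a directed segment $[a,b]$, identified with $[0,1]$, as follows. The $2k$ points
$$2^{-k},\ \dots,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-k},\ 1$$
bound $2k-1$ intervals, called *zones*. Cut each zone into
$$q_k=\lfloor4c\,2^{-k}/\theta\rfloor+1$$
equal pieces. Call the pieces $J_i=[x_i,x_{i+1}]$, for $1\le i\le m_k=(2k-1)q_k$. The tentacle consists of the *level-$k$ beads* $x_1,\dots,x_{m_k}$ and a level-$(k-1)$ tentacle on each $J_i$.

The point $b$ is the *root* of the tentacle and is not part of it. The *tip* is the point at position $2^{-k}$, which is $x_1$ if $k\ge1$ and the root if $k=0$. Consecutive pieces have lengths within a factor of two. Each zone $Z$ is at distance at least $|Z|$ from $a$, and each zone but the last is at distance at least $|Z|$ from $b$.

**The Instance.** On each edge $e$, directed from its station to its hub, we place:

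- a *leaf site* $p_e$ at distance $\Gamma^{-1}$ from the station;
- a *root site* $b_e$ at distance $\varepsilon$ from the hub;
- a level-$K$ tentacle on $[a_e,b_e]$, where $a_e$ is the location at distance $\Gamma^{-3}$ beyond $p_e$.

Since $q_k\le2^K$, each level of the recursion shrinks lengths by a factor of at most $2^{2K}$. Together with (R2), this shows that all distances are at least some $\lambda=2^{-O(K^2)}\le1$.

A level-$k$ bead $x_i$ has weight $u_k2^{(k+3)i}$, where
$$u_1=1,\qquad u_{k+1}=\lceil2^K/\lambda\rceil\,T_k,\tag{1}$$
and $T_k$ is the total weight of the beads of level at most $k$ on one edge. Put $M=u_{K+1}$. The site $p_e$ has weight $\Gamma M$ if $e$ is heavy, and $b_e$ has weight $\Gamma M$ if its hub is heavy. All other sites have weight $M$.

An edge carries at most $2/\lambda$ points, so $T_k\le(2/\lambda)u_k2^{(k+3)m_k}$. Since $m_k=O(k+kc2^{-k})$,
$$\log M\le\sum_{k=1}^K\big((k+3)m_k+O(K^2)\big)=O(c+K^3)=O(c+\log^3t).\tag{2}$$

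**Lemma 1.** *Let $U$ be any tentacle of the instance, of level $k\ge1$, and let $Z$ be one of its zones. Every point of the instance other than the root of $U$ and the points of $U$ is at distance at least $\theta|Z|$ from $Z$.*

*Proof.* Suppose $k=K$. Then $Z$ is at distance at least $|Z|$ from the station, the leaf site and the hub of its edge. For the last zone this uses $|Z|\le\varepsilon$. Condition (R2) handles the other edges.

Now use downward induction, and let $U$ lie on the piece $J_i$ of a level-$(k+1)$ tentacle $U'$. The zone of $U'$ containing $J_i$ is longer than $Z$, so only the points of $U'$ and its root remain to be checked. Those at or before $x_i$ are at distance at least $|Z|$. So are those beyond $x_{i+1}$, unless $Z$ is the last zone of $U$. In that case they are at distance at least $2^{-k}|J_{i+1}|\ge2^{-k}|J_i|/2=|Z|/2$. ∎

**Lemma 2.** *Every $c$-approximate run reaches the state in which each leaf site is a singleton, and each root site forms a cluster with the level-$K$ tentacle of its edge.*

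*Proof.* Give the sites level $K+1$. In *state $k$*, every cluster consists of one point $p$ of level greater than $k$ and the level-$k$ tentacle rooted at $p$, if there is one. The run starts in state $0$. We show that it passes from state $k-1$ to state $k$.

Call a cluster *loose* if all its points have level at most $k$. We maintain the following invariant, which holds in state $k-1$:

- Each loose cluster lies inside one level-$k$ tentacle.
- Every other cluster contains exactly one point $p$ of level greater than $k$, and its remaining points lie in the level-$k$ tentacle rooted at $p$.

When no loose cluster remains, we are in state $k$.

Let $A$ be any loose cluster, lying in the tentacle $U$. Let $x_i$ be its level-$k$ bead of largest index, let $w$ be the weight of $x_i$, and let $Z\supseteq J_i$ be its zone. The tip $y$ of the tentacle on $J_i$ has been in the cluster of $x_{i+1}$ since state $k-1$, so $y\notin A$. We bound the weighted distances from $A$ to $y$:

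- The bead $x_i$ contributes $2^{1-k}w|J_i|$.
- A bead $x_{i-j}$ has weight $2^{-(k+3)j}w$ and is within $2^{j+1}|J_i|$ of $y$. These beads contribute at most $2^{-k}w|J_i|$ in total.
- Beads of lower level contribute at most $T_{k-1}$, with $T_0=0$. By (1), this is at most $2^{-k}w|J_i|$.

So $A$ is the source of an available merge of cost at most
$$4\cdot2^{-k}w|Z|/q_k<\theta w|Z|/c.\tag{3}$$
That merge also costs at most $T_k$.

Consider the next merge while a loose cluster exists. A source that is not loose would pay at least $u_{k+1}\lambda>cT_k$, so the source is some loose cluster $A$. Apply (3) to this $A$. The merge costs less than $\theta w|Z|$, so its target has a point at distance less than $\theta|Z|$ from $x_i$. By Lemma 1, that point lies in $U$ or is the root of $U$. Hence the target is a loose cluster in $U$ or the cluster of the root, and the invariant is preserved. ∎

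From now on we identify a star with the set of points placed on its edges.

**Theorem 1.** *From a $\theta$-regular drawing with $m$ edges and hub degrees at most $t$, one can construct $n\le m\,2^{O(c+\log^3t)}$ unweighted points such that every $c$-approximate run has the following properties.*

*(a) At some time, the active clusters are exactly the stars.*

*(b) From then on, whenever an active cluster consisting of one star is covered by another active cluster, the target of the next merge covers its source.*

*Proof.* By Observation 2, it suffices to prove (a) and (b) for the weighted instance, and then to carry out the construction with $2c$ in place of $c$. The size bound is (2).

We first record two distance bounds. By (R2), each leaf site is at distance at least $\theta/\Gamma$ from every other edge. Points of different stars are also at distance at least $\theta/\Gamma$: use (R1) for points within $1/\Gamma$ of their hub, and (R2) for the rest.

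(a) Start from the state of Lemma 2, after which every cluster contains a site. Call a cluster *central* if it contains a root site. Note that $T_K\le\varepsilon M$.

While some star has two central clusters, they can be merged at cost at most $t(2\varepsilon\Gamma M+2T_K)\le4tM\Gamma^{-4}$. A merge involving a leaf site or two different stars costs at least $M\Gamma^{-3}$, which is more than $c$ times as much. So the run first unites the central clusters of each star.

Next, while a leaf site is a singleton, it can join the central cluster of its star at cost at most $\Gamma M(\Gamma^{-3}+\varepsilon)\le2M\Gamma^{-2}$. A merge of two leaf sites, or across two stars, costs at least $\theta M/\Gamma$, again more than $c$ times as much. So the run completes all the stars.

(b) Suppose a single star $Y$ is covered by $X$. Each leaf site on a heavy edge of $Y$ is within $2/\Gamma$ of $X$. The other points of $Y$ have total weight at most $3tM$ and are within distance $3$ of $X$. Thus $\mathtt{Ch}(Y,X)\le11tM$.

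Suppose instead that $B$ does not cover $A$. Then $A$ has a site of weight $\Gamma M$ within $1/\Gamma$ of a vertex incident to no edge of $B$. By (R1), $\mathtt{Ch}(A,B)\ge\Gamma M\theta/2>11ctM$. ∎

If the drawing has diameter polynomial in $m$, the instance has polynomial spread. The freedom in Observation 2 lets us use $O(\log n)$-bit coordinates. The points can be listed with $\tilde O(dn)$ work and polylogarithmic depth.

## 4 Lower Bounds

**Sequential Time.** In the Orthogonal Vectors problem we are given two sets $\mathcal A,\mathcal B\subseteq\{0,1\}^D$ of size $N$, with $D=\lceil\log^2N\rceil$. We must decide whether some $a\in\mathcal A$ and $b\in\mathcal B$ are orthogonal. The Orthogonal Vectors Hypothesis states that no randomized algorithm does this in time $O(N^{2-\eta})$, for any $\eta>0$. It follows from the randomized Strong Exponential Time Hypothesis [6].

Create stations $1,\dots,2D$ and the following stars.

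- For $a\in\mathcal A$, an unmarked hub with heavy edges to $\{i:a_i=1\}\cup\{D+i:a_i=0\}$.
- For $b\in\mathcal B$, a heavy hub with unmarked edges to $\{i:b_i=0\}\cup\{D+1,\dots,2D\}$.

Stars from $\mathcal B$ are never covered. Stars from $\mathcal A$ use distinct station sets of equal size, so none covers another. The star of $b$ covers the star of $a$ exactly when $a$ and $b$ are orthogonal.

**Theorem 2.** *Assume the Orthogonal Vectors Hypothesis. For every $\eta>0$ there is $\gamma>0$ such that no randomized algorithm computes a $(\gamma\log n)$-approximate Chamfer-linkage dendrogram in time $O(n^{2-\eta})$. This holds in dimension $O(\log n)$ and with polynomial spread.*

*Proof.* We may assume $\eta<1$. Place the vertices at independent random sign vectors in dimension $O(\log N)$, scaled to length $1/2$. With high probability, all pairwise cosines are at most $1/10$ in absolute value. The normalized Gram matrix of any four vertices then has eigenvalues in $[0.7,1.3]$, so these vertices are a linear image of orthonormal vectors with bounded distortion. Conditions (R1) and (R2) involve at most four vertices at a time. Hence the drawing is $\theta$-regular for an absolute constant $\theta$.

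Apply Theorem 1 with $t=2D$ and $c=\lceil2\gamma\log N\rceil$. For small $\gamma$ and large $N$ we get $n\le N^{1+O(\gamma)}\le N^2$, and so $\gamma\log n\le c$.

If an orthogonal pair exists, the first merge after the stars are complete joins the stars of an orthogonal pair. It therefore suffices to test the at most $N$ dendrogram nodes whose children are both stars. For small $\gamma$, the total time is $O(N^{2-\eta/2})$. ∎

**Parallel Depth and Height.** Evaluating a monotone circuit of fan-in two is P-complete [7]. Number its $N$ gates topologically and put gate $i$ in cell $(i,i)$ of an $N\times N$ grid. Carry the value of gate $i$ along row $i$, and the two inputs of gate $j$ along column $j$, using identity gates. Each cell now has $O(1)$ gates, and wires join equal or adjacent cells.

Regard each gate as an AND of at most two *clauses*, each an OR of at most two predecessors. A true input has no clause, and a false input has one empty clause.

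Order the cells along a Hamiltonian path of the grid. Create a *supply star* $W_i$ for the $i$th cell, and a star for each gate. To make a star $Y$ *need* a set of stars, create a new station and join it to $Y$ by a heavy edge and to each star of the set by an unmarked edge. The hub of $W_1$ is the only heavy hub. The needs are as follows.

- $W_2$ needs $\{W_1\}$. For $i\ge3$, $W_i$ needs both $\{W_{i-1}\}$ and $\{W_{i-2}\}$.
- A gate in cell $i$ needs $\{W_i\}$, needs $\{W_{i'}\}$ for one neighbor $i'=i\pm1$ on the path, and needs each of its clauses.

**Theorem 3.** *Consider point sets in $\mathbb R^3$ of polynomial spread.*

*(a) For an absolute constant $\gamma>0$, computing a $(\gamma\log n)$-approximate Chamfer-linkage dendrogram is P-hard under NC reductions.*

*(b) For all $c\ge1$ and $N\ge2$, there is a set of $n\le N2^{O(c)}$ points on which every $c$-approximate dendrogram has height at least $N-1$. In particular, for every $\eta>0$ there are $\gamma>0$ and arbitrarily large inputs on which every $(\gamma\log n)$-approximate dendrogram has height at least $n^{1-\eta}$.*

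*Proof.* We first draw the graph. Put each station in the cell of the star that needs it. Each cell has $O(1)$ vertices, and the cells at the ends of an edge differ by at most two in each coordinate. Color a vertex by its index within its cell and its cell coordinates modulo $20$. Place a vertex of cell $(i,j)$ at $(i,j,0)$ plus an offset in $[0,1]^3$ that depends only on its color.

If two edges, or an edge and a vertex, come within distance one, then the distinct vertices involved have distinct colors. There are finitely many such configurations up to translation. One generic choice of rational offsets makes the vertices of each configuration affinely independent. After scaling by a constant, the drawing is therefore $\theta$-regular for an absolute constant $\theta$. We apply Theorem 1 with $t=O(1)$.

Once the stars are complete, let $T$ be the cluster containing $W_1$. Nothing covers $T$. No single star covers another, except that $W_1$ covers $W_2$. By Theorem 1(b), as long as $T$ covers some star, the next merge adds a covered star to $T$, and all other clusters remain single stars. When $T$ first covers no star, it consists exactly of the supply stars and the true gates. This follows by induction along the path and then along the circuit.

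This set is the first ancestor of the node $W_1$ in the dendrogram that covers no star outside itself, so it can be found in NC. Taking $c=\lceil\log N\rceil$ gives $n=N^{O(1)}$ and $c=\Omega(\log n)$, which proves (a).

For (b), use only $N$ supply stars, placed in a row. They join $T$ one at a time. For the last statement take $c=\lceil2\gamma\log N\rceil$. ∎

## 5 Logarithmic Approximation in Fixed Dimension

We now match Theorem 3. Constants in this section depend on $d$. We choose nested sets of centers, in the spirit of Mettu and Plaxton [8], and merge each discarded center into a surviving one. Always choosing the nearest survivor would let a chain of small steps carry a point away from a nearby important center, as in a tentacle. We prevent this by permitting steps that are longer by a factor $O(\log n)$.

**Centers.** Fix nested grids of half-open cubes whose diameters $r(Q)$ are the integer powers of two. Write $|Q|$ for the number of input points in $Q$. Put
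$$\rho=64^{d+1},\qquad\tau_i=\rho^i/128,$$
and let $L=O(\log(n\Phi))$ be the least integer with $\tau_L\ge n\Phi$.

A cube is *$i$-dense* if $|Q|\,r(Q)\ge\tau_i$. Such cubes have diameter at least $1/128$. For each $0\le i\le L$, scan the $i$-dense cubes from small to large, and keep $Q$ unless a kept cube lies within distance $62r(Q)$. Call the resulting family $F_i$.

We give each kept cube $Q$ a *center* in $P$ within distance $r(Q)$ of it. The family $F_0$ has one cube of diameter $1/128$ for each point, and that point is its center. A cube $Q\in F_{i+1}$ has an $i$-dense subcube of diameter $r(Q)/64$. So some $Q'\in F_i$ with $r(Q')\le r(Q)/64$ lies within $62r(Q)/64$ of $Q$, and $Q$ inherits the center of $Q'$.

Let $S_i$ be the set of centers of $F_i$, and let $r_i(x)$ be the diameter of the cube of $x$ in $F_i$. That cube lies within distance $2r_i(x)$ of $x$. Centers $x,x'$ of different cubes of $F_i$ satisfy
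$$\|x-x'\|>60\max(r_i(x),r_i(x')).\tag{4}$$
Thus $P=S_0\supseteq S_1\supseteq\dots\supseteq S_L$ and $|S_L|=1$. The *level* $\ell(z)$ of a point $z$ is the largest $i$ with $z\in S_i$.

**Lemma 3.** *For $\kappa\ge1$, a ball of radius $R$ contains $O(\kappa^{d+1}\tau_i/R)$ input points at distance at least $R/\kappa$ from $S_i$.*

*Proof.* Cover the ball by $O(\kappa^d)$ cubes of a diameter $r\in[R/(200\kappa),R/(100\kappa)]$. Every point of an $i$-dense cube of this size is within $65r<R/\kappa$ of $S_i$. Each of the other cubes has fewer than $\tau_i/r$ points. ∎

**Algorithm 1** (Chamfer-linkage HAC in fixed dimension).

1. Compute $S_0,\dots,S_L$.
2. For each $z\notin S_L$, find a $2$-approximate nearest neighbor $\nu(z)$ in $S_{\ell(z)+1}$, and put $s(z)=\|z-\nu(z)\|$.
3. Call $(k,x)$ a *candidate* for $z$ if $k>\ell(z)$, $x\in S_k$ and
$$\|z-x\|\le6\min\big(r_k(x),\,Ls(z)\big).$$
If $z$ has a candidate, take one with the smallest $k$ and set $\pi(z)=x$. We call this a *jump of level $k$*. Otherwise set $\pi(z)=\nu(z)$, which we call a *drift*.
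4. In stages $i=0,\dots,L-1$, merge the cluster of each $z\in S_i\setminus S_{i+1}$ into the cluster of $\pi(z)$.

At the start of stage $i$, the cluster of $x\in S_i$ consists of the points whose chain $y,\pi(y),\pi^2(y),\dots$ first meets $S_i$ at $x$. By (4), a jump of level $k$ from $z$ to $x$ satisfies
$$\|z-x\|\le\|x-x'\|/10\quad\text{for all }x'\in S_k\setminus\{x\}.\tag{5}$$
In particular, a jump is at most one tenth as long as the next step of the chain. So consecutive jumps have total length at most one ninth of the step that follows them.

**Lemma 4.** *At the start of stage $k$, the cluster of $x\in S_k$ contains every input point within distance $3r_k(x)$ of $x$.*

*Proof.* Put $r=r_k(x)$ and let $\|y-x\|\le3r$. Let $y=z_0,\dots,z_m$ be the chain of $y$ up to its first point in $S_k$. We show by induction that $\|z_j-x\|\le6r$ for all $j$. Then $z_m=x$ by (4).

Assume the bound for $z_0,\dots,z_{j-1}$, and suppose $z_j\ne x$. If one of these earlier points $u$ drifts, then $(k,x)$ is not a candidate for it, so $s(u)<r/L$. There are at most $L$ steps, so the drifts have total length at most $r$.

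Suppose the last step, from $u=z_{j-1}$, is a jump of level $k'$. If $k'>k$, then $(k,x)$ is not a candidate for $u$, and
$$\|u-z_j\|\le6Ls(u)<\|u-x\|\le6r.$$
This contradicts (4), since $z_j\in S_k$. So $k'\le k$, and (5) bounds the jump by $\|z_j-x\|/10$.

Thus every jump on the path $z_0,\dots,z_j,x$ is at most one tenth as long as the next step. It follows that
$$\|z_j-x\|\le3r+r+\tfrac19\big(r+\|z_j-x\|\big),$$
which gives $\|z_j-x\|<6r$. ∎

**Lemma 5.** *Every merge of stage $i$ costs $O(L\tau_i)$.*

*Proof.* Let the source $T$ be the cluster of $z$, where $\ell(z)=i$. Fix $y\in T$. Take its chain to $z$ and append the step from $z$ to $\nu(z)$, counted as a drift. Among the points $u$ at which a drift starts, choose one maximizing $s(u)10^{-\ell(u)}$, and put $h=i-\ell(u)$.

Levels increase strictly along the chain, so the drifts before $u$ have total length at most $s(u)/9$. By (5), the jumps before $u$ have total length at most $10s(u)/81$. Hence $\|y-u\|\le s(u)/4$. Since $\operatorname{dist}(u,S_{\ell(u)+1})\ge s(u)/2$, we get $\operatorname{dist}(y,S_{i+1-h})\ge s(u)/4$. The whole extended chain has length at most $(10/9)^2\,10^hs(u)$. Therefore
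$$\|y-z\|+s(z)\le8\cdot10^h\operatorname{dist}(y,S_{i+1-h}).$$

For $R=2s(z),4s(z),\dots$, Lemma 3 now bounds the number of $y\in T$ with $R/2\le\|y-z\|+s(z)<R$ by
$$\sum_{h=0}^{i}O\big(10^{h(d+1)}\tau_{i+1-h}/R\big)=O(\tau_i/R).$$
There are $O(L)$ relevant values of $R$. Summing over them gives $|T|=O(\tau_i/s(z))$ and $\sum_{y\in T}\|y-z\|=O(L\tau_i)$. The target contains $\pi(z)$, and $\|z-\pi(z)\|\le6Ls(z)$, so the merge costs $O(L\tau_i)$. ∎

**Theorem 4.** *For fixed $d$, Algorithm 1 deterministically computes an $O(\log(n\Phi))$-approximate run of Chamfer-linkage HAC with $\tilde O(n)$ work and $\tilde O(1)$ depth. Its dendrogram has height $O(\log^{d+2}(n\Phi))$.*

*Proof.* At the start of stage $i$, Lemma 4 shows that each point in the cube of $x\in S_i$ lies in the cluster of $x$, at distance at least $r_i(x)$ from all other clusters. The cube is $i$-dense, so this cluster has isolation at least $\tau_i$. By Observation 1, all linkage values stay at least $\tau_i$ during the stage. Lemma 5 gives the approximation factor.

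For the height, fix a stage $i$, a center $x$ and a power of two $\sigma$. Consider the points $z$ of level $i$ with $\pi(z)=x$ and $s(z)\in[\sigma,2\sigma)$. By (4), $r_i(z)\le\operatorname{dist}(z,S_{i+1})/60$. So their cubes, which are disjoint, each hold at least $\tau_i/\sigma$ points. All these points lie within $13L\sigma$ of $x$ and at distance at least $\sigma/3$ from $S_{i+1}$. By Lemma 3 there are $O(L^d)$ such $z$. With $O(L)$ values of $\sigma$ and $L$ stages, each point takes part in $O(L^{d+2})$ merges.

For the running time, only $O(L)$ cube sizes matter, because kept cubes have diameter at most $2\tau_L$. Process one size at a time, split into $O(1)$ periodic classes of mutually distant cubes. Each kept cube marks the $O(1)$ cubes of each equal or larger size that it excludes.

To compute $\nu$, store one point of $S_{i+1}$ for each cube that contains one. Let $z$ inspect, for each size $r$, the cubes within distance $2r$. Candidates are likewise found by inspecting $O(1)$ cubes per size and level. All of this takes $L^{O(1)}$ rounds of sorting on $\tilde O(n)$ items. ∎

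## 6 Polylogarithmic Approximation in Any Dimension

The packing argument of Lemma 3 is too weak in high dimension. We replace it by a graph partition with a guarantee for every part.

Let $G$ be a simple graph with $m$ edges and positive integer vertex weights $w$ of total $n$. Write $N_j(S)$ for the set of vertices within $j$ hops of $S$. Diameters of vertex sets are measured in $G$.

We use the following result of Miller, Peng and Xu [9, Theorem 1.2 and Lemmas 4.2 and 4.4]. With $\tilde O(m+n)$ work and $\tilde O(1)$ depth, one can sample a partition of $G$ whose parts have diameter $O(\log n)$ with high probability, and in which each set $N_4(v)$ lies in a single part with probability at least $3/4$.

**Cores.** A *core* is a nonempty set $C$ of diameter $O(\log n)$ with $w(N_4(C))\le64w(C)$. We grow a family of cores at pairwise distance greater than four. A vertex is *blocked* once it lies in $N_4(C)$ for a chosen core $C$, and is *free* otherwise.

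To *carve* a set $S$ of free vertices, repeat the following while $S\ne\emptyset$ and $w(N_4(S))\le16w(S)$:

1. Sample a partition. For each part $X$, let $C_X=\{v\in S:N_4(v)\subseteq X\}$.
2. Add to the family every $C_X$ that is a core, and remove the newly blocked vertices from $S$.

The sets $N_4(C_X)$ are disjoint subsets of $N_4(S)$, so the rejected sets $C_X$ weigh at most $w(S)/4$ in total. Each iteration therefore removes at least half of $w(S)$ in expectation, and carving ends after $O(\log n)$ iterations with high probability. The remaining set satisfies
$$w(S)\le w(N_4(S))/16.\tag{6}$$

We want to move all free weight to the cores without overloading any of them. For this we interleave carving with the proportional allocation rule of Agrawal, Mirrokni and Zadimoghaddam [10].

**Lemma 6.** *With high probability, using $\tilde O(m+n)$ work and $\tilde O(1)$ depth, we can find such a family of cores and a probability distribution $p(v,\cdot)$ on $N_4(v)$ for each free $v$, such that*
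$$\operatorname{load}(u):=\sum_{v\text{ free}}w(v)p(v,u)\le w(u)/2\quad\text{for every vertex }u.$$
*Each distribution can be sampled in $\tilde O(1)$ time.*

*Proof.* Add a loop at every vertex, and let $a(v,u)$ count the walks of length four from $v$ to $u$. Then $\sum_ua(v,u)\le n^4$. Maintain priorities $b(u)$, initially $1$, and set
$$p(v,u)=\frac{a(v,u)b(u)}{\sum_{u'}a(v,u')b(u')},\qquad\beta(v)=\max_{u\in N_4(v)}b(u).$$
A round has two steps.

1. For each $j$ up to the logarithm of the largest priority, carve $\{v\text{ free}:\beta(v)\le2^j\}$.
2. Double $b(u)$ for every $u$ with $\operatorname{load}(u)\le w(u)/4$.

Doubling $b(u)$ at most doubles the load of $u$, and no other event increases it. So any vertex that has been doubled satisfies the required bound from then on. It remains to show that every vertex is soon doubled.

Put $\xi=1/(4\log n)$ and $\Psi=\sum_uw(u)b(u)^{-\xi}$. After step 1, inequality (6) gives, for every $j$,
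$$w\{v\text{ free}:\beta(v)\le2^j\}\le\tfrac1{16}\,w\{u:b(u)\le2^j\}.$$
Multiplying by $2^{-j\xi}-2^{-(j+1)\xi}$ and summing over $j\ge0$ yields $\sum_{v\text{ free}}w(v)\beta(v)^{-\xi}\le\Psi/16$. By Hölder's inequality,
$$\sum_up(v,u)b(u)^{-\xi}\le\left(\frac{\sum_ua(v,u)}{\sum_ua(v,u)b(u)}\right)^{\xi}\le2\beta(v)^{-\xi}.$$
Hence $\sum_u\operatorname{load}(u)b(u)^{-\xi}\le\Psi/8$.

Vertices that are not doubled in step 2 have $w(u)<4\operatorname{load}(u)$, so they contribute at most half of $\Psi$. Each round thus multiplies $\Psi$ by $1-\Omega(\xi)$. Initially $\Psi=n$, so $\Psi<1$ after $O(\log^2n)$ rounds. By then every vertex has been doubled.

Loads, neighborhoods and the values $\beta$ are computed by $O(1)$ passes over the edges. To sample from $p(v,\cdot)$, choose the four steps of the walk in turn, using precomputed weighted walk counts. ∎

**Rounding.** Vertices cannot be split among cores, so we need to round a fractional assignment. The next lemma combines two standard ideas, sorting by weight [11] and repeated halving along Euler tours [12].

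**Lemma 7.** *Suppose that each of a set of weighted agents has a nonempty list of bins, with repetitions allowed. Let $f(b)$ be the load of bin $b$ when each agent spreads its weight evenly over its list. Let $W(b)$ be the largest weight of an agent listing $b$. With near-linear work and polylogarithmic depth, we can assign each agent to a bin on its list so that every bin $b$ has load in $[f(b)/2-W(b),\,2f(b)+W(b)]$.*

*Proof.* Duplicate some entries once so that all list lengths are powers of two. This changes each fractional load by a factor of at most two.

For decreasing $j\ge1$, consider all lists of current length $2^j$. Pair their entries arbitrarily within each list. Also sort these entries at each bin by decreasing agent weight and pair them consecutively, leaving at most one over. The two pairings form paths and even cycles. Two-color these and keep one color, which halves every list considered.

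By telescoping, the load of $b$ changes by at most $W(b)/2^j$. These changes sum to at most $W(b)$. ∎

**Lemma 8.** *With high probability, using $\tilde O(m+n)$ work and $\tilde O(1)$ depth, we can partition $G$ so that every part $X$ has diameter $O(\log n)$ and*
$$w\{v\in X:N_2(v)\subseteq X\}=\Omega(w(X)).$$

*Proof.* Apply Lemma 6. From each vertex $v$ start $\mu w(v)$ independent walks, where $\mu=\Theta(\log n)$. A walk follows $p$ until it is at a blocked vertex $u$, and is then credited to a core $C$ with $u\in N_4(C)$.

By induction on $j$, the expected number of walks that arrive at $u$ after exactly $j$ steps is at most $2^{-j}\mu w(u)$. So with high probability all walks have length $O(\log n)$. Each core $C$ is credited with at most $128\mu w(C)$ walks in expectation, and with at most $256\mu w(C)$ with high probability.

Call a walk from $v$ to $C$ *steep* if $w(v)\ge2048w(C)$. Call $v$ *big* if at least half of its walks are steep, and *small* otherwise. We apply Lemma 7 twice.

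- The agents are the small vertices, each listing the cores of its walks that are not steep. Each entry carries weight at most $2/\mu$, so $f(C)\le512w(C)$. Each core $C$ receives small vertices of total weight at most $3072w(C)$.
- The agents are the cores credited with a steep walk from a big vertex, each listing the origins of those walks. Each entry carries weight at least $1/(256\mu)$, so $f(v)\ge w(v)/512$ for every big $v$. Each big vertex $v$ receives cores of total weight at least $w(v)/2048$.

Each big vertex starts a part, which owns the cores assigned to that vertex. Each remaining core is owned by a new part. Put each small vertex in the part that owns its core. Finally, move all of $N_2(C)$ into the part that owns $C$. This is well defined because the sets $N_2(C)$ are disjoint.

Any two vertices of a part are connected through $O(1)$ walks, cores and further edges, so its diameter is $O(\log n)$. Its weight is at most $3072+2048+64$ times the weight of its cores, and every vertex $v$ of these cores has $N_2(v)$ inside the part. ∎

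**Sparse Graphs.** Fix $\alpha\ge8$. For a scale $\Delta$, we need a graph on $P$ whose edges have length at most $\Delta$, and in which any two points at distance at most $\Delta/\alpha$ are within two hops. We recall the known construction by locality-sensitive hashing [13, 14].

Hash $x$ to $\lfloor4\langle g,x\rangle/\Delta+\zeta\rfloor$, where $g$ is a standard Gaussian vector and $\zeta$ is uniform in $[0,1]$. Pairs within distance $\Delta/\alpha$ collide with probability at least $1-4/\alpha$. Pairs farther apart than $\Delta$ collide with probability at most $1/4$. Concatenate $k=\lceil\log n\rceil+2$ independent hashes. In each bucket, join one point to all other points of the bucket within distance $\Delta$ of it.

A close pair becomes connected within two hops with probability at least
$$(1-4/\alpha)^k-2n4^{-k}\ge\tfrac12(1-4/\alpha)^k.$$
So the union of $O(n^{O(1/\alpha)}\log n)$ repetitions has the required property with high probability.

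**The Hierarchy.** Let $\Delta_j=\Lambda^j$ for a large enough $\Lambda=O(\log n)$. Let $\mathcal P_0$ be the partition into singletons. Given $\mathcal P_j$, build the graph for scale $\Delta_j$ and contract each part to a vertex whose weight is its size. Apply Lemma 8 to obtain $\mathcal P_{j+1}$. As soon as $\Delta_j\ge\Phi$, set $\mathcal P_j=\{P\}$ instead and stop. (We may assume $\Phi>1$.)

By induction, the parts of $\mathcal P_j$ have Euclidean diameter at most $\Delta_j$. Below the top level, Lemma 8 shows that a constant fraction of the points of each $X\in\mathcal P_j$ are at distance at least $\Delta_{j-1}/\alpha$ from $P\setminus X$. For $j=0$ this holds because all distances are at least one. Hence, for some $c=O(\alpha\log^2n)$,
$$I(X)\ge\tau(X)/c,\qquad\text{where }\tau(X):=|X|\,\Delta_{j+1}.\tag{7}$$

The partitions form a tree. At each internal node, call one largest child the *heir*. The *representative* of a node is the point reached from it by following heirs. Process all nodes other than the heirs and the root in increasing order of $\tau$. To process $X$, merge the cluster of its representative into the cluster of its parent's representative.

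**Theorem 5.** *For every $\alpha\ge8$ and every dimension $d$, an $O(\alpha\log^2n)$-approximate run of Chamfer-linkage HAC can be computed, with high probability, using $\tilde O(dn^{1+O(1/\alpha)})$ work and $\tilde O(1)$ depth. In an arbitrary metric given by its distance matrix, an $O(\log^2n)$-approximate run can be computed with $\tilde O(n^2)$ work and $\tilde O(1)$ depth.*

*Proof.* Consider the moment when $X\in\mathcal P_j$ is processed. Its proper descendants have smaller values of $\tau$, so the source is exactly $X$. The target contains a point of the parent of $X$. The merge therefore costs at most $\tau(X)$.

Now let $A$ be any active cluster. It is the cluster of the representative $y$ of some node $Y$ that is either the root or still waiting to be processed. Let $Y'$ be the highest node on the path from $y$ to $Y$ that is contained in $A$. It is not the root.

- If $Y'=Y$, then $\tau(Y')\ge\tau(X)$, because $Y$ is still waiting.
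- Otherwise $Y'$ is an heir with a sibling $Y''\not\subseteq A$. This sibling is still waiting, so $\tau(Y')\ge\tau(Y'')\ge\tau(X)$.

By (7) and Observation 1, every merge with source $A$ costs at least $\tau(X)/c$. So the run is $c$-approximate.

There are $O(1+\log\Phi)$ levels, and the order of the merges is obtained by sorting. This gives the bounds on work and depth. For an arbitrary metric, use the graph of all pairs within distance $\Delta_j$. ∎

Taking $\alpha$ to be a large constant, or $\alpha=\Theta(\log n)$, gives the two bounds stated in Section 1.

## 7 Related Work on HAC

Gowda et al. [1] gave the exact quadratic algorithm for Chamfer-linkage and a space–time trade-off. They noted that quadratic time is conditionally necessary for exact HAC, because the first merge solves a closest-pair problem. That argument cannot give Theorem 2, since approximate closest pairs can be found in subquadratic time. We know of no earlier approximation algorithm or hardness of approximation for Chamfer-linkage.

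Among the classical linkages, Abboud, Cohen-Addad and Houdrouge [2] gave subquadratic approximations for average and Ward's linkage. Bateni et al. [3] repaired a gap in that analysis and obtained a $c$-approximation for centroid linkage in about $n^{1+O(1/c^2)}$ time. For average linkage on graphs, the exact problem is P-complete, but a $(1+\varepsilon)$-approximation has polylogarithmic depth [15].

The work closest to Theorems 3 and 4 is that of Bateni et al. [4]. For a class of linkages that includes centroid and Ward's, they show that every constant-approximate dendrogram in fixed dimension has polylogarithmic height, assuming polynomial spread, and they derive parallel algorithms from this. They also prove CC-hardness for centroid linkage in dimension $n$. Theorem 3 shows that neither their height bound nor, unless $\mathrm P\subseteq\mathrm{RNC}$, their parallel guarantee extends to Chamfer-linkage.

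Sections 5 and 6 use several known tools, credited where they appear [8–14]. The new ingredients are the recursive tentacles, the jump rule, and the way these tools are combined in Lemma 8 to pad every part.

## 8 Conclusion

We showed that, unlike the classical linkages, Chamfer-linkage cannot be made scalable by a constant-factor approximation. In every fixed dimension $d\ge3$ and for polynomial spread, a factor $\Theta(\log n)$ is necessary and sufficient for dendrograms of polylogarithmic height. Unless $\mathrm P=\mathrm{NC}$, the same is true for deterministic algorithms with polynomial work and polylogarithmic depth.

In unbounded dimension our bounds do not match: the threshold for subquadratic time lies between $\log n$ and $\log^2n$. Closing this gap remains open, as do the corresponding questions for the normalized and symmetric variants in [1]. Our hard instances rely on densities that grow exponentially along thin chains. It would be useful to know whether excluding such chains restores fast $(1+\varepsilon)$-approximations, which could also explain the shallow dendrograms seen in practice.
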